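# Universally Quantified Negation and the Chase of Finite Unification Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether query rewriting can replace forward chaining when queries contain universally quantified negation and are evaluated on the model that forward chaining builds. We consider finite unification sets (*fus*) of non-disjunctive existential rules. On the *saturation*, where every rule application is repeated infinitely often with fresh nulls, every first-order query has a computable first-order rewriting, for every *fus*. In particular, the saturation of a finite set of facts has a decidable first-order theory. On the *Skolem chase*, where no application is repeated, evaluation is undecidable for a fixed *fus* and a fixed query with two literals. For connected domain restricted rules, however, all first-order queries are rewritable on the Skolem chase too.

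## 1 Introduction

Conjunctive queries (CQs) over existential rules can be answered in two ways. Forward chaining expands the facts into a model, the chase, and evaluates the query there. Rewriting compiles the rules into the query and leaves the facts unchanged. A finite unification set (*fus*) is a set of rules for which every CQ can be rewritten into a finite union of CQs (UCQ) [3].

Matos Alfonso and Stamou [1] study queries with universally quantified negation. They also introduce two classes with the *fus* property, the connected linear and the connected domain restricted (*cdr*) rules. Their semantics is classical entailment. Under it, a query with negation acts as an additional rule [2] and may destroy the *fus* property.

In this paper, we evaluate the query on the chase itself and ask: **can rewriting still replace forward chaining?** Two natural methods do not apply. First, the chase cannot simply be truncated. Take the fact $person(c)$ and the rule $person(X)\to parent(X,Y),person(Y)$. The query $\exists X\forall Y\,(person(X)\wedge\neg parent(X,Y))$ holds at every finite stage and fails in the limit. Second, the chase need not resemble a tree. The common ancestor rule of [1],

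$$organism(X),organism(Y)\to organism(Z),ancestor(Z,X),ancestor(Z,Y),$$

generates a subdivision of every finite clique.

We show that the answer depends on whether rule applications are repeated.

1. On the saturation, every first-order query is effectively rewritable for every *fus* (Theorem 6). This extends to stratified negation when the positive version of each stratum is a *fus* (Corollary 7).
2. On the Skolem chase, a fixed *fus* and a fixed query with one positive and one negative literal already give undecidability (Theorem 9).
3. For *cdr* rules, every first-order query is effectively rewritable on the Skolem chase as well (Theorem 12).

The main tool is a structural property of every *fus*. Whether a CQ holds of given terms of the chase depends only on the facts and on boundedly many generations of their ancestors (Lemma 3).

**Related Work.** Under classical entailment, queries with negation are undecidable even for lightweight ontologies [5]. Negation over canonical models has been studied for guarded and linear rules [6], for sticky rules [7], and on cores [10]. The closest works are [8] and [9]. The former decides first-order queries for guarded rules under a Skolem semantics, using tree models. The latter proposes a uniform first-order rewriter for rule-based queries with negation. To our knowledge, no earlier result rewrites or decides first-order queries on a chase for every *fus*.

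The authors of [11] show that a *fus* can be highly non-local. They also observe that atoms appear with bounded delay after their terms are created, which is a precursor of Lemma 3. Our bounding of quantifiers follows the method of Ferrante and Rackoff [13], and the analysis of terms is in the spirit of Mal'cev's treatment of term algebras [14]. The idea of generating the configurations of a counter machine with a *fus* comes from the undecidability proof for regular path queries in [12].

**Paper Structure.** Section 2 defines the two forms of the chase. Section 3 proves rewritability on the saturation. Section 4 treats the Skolem chase. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Rules, Queries and Rewritings

An *existential rule* has the form $B(\bar X,\bar Y)\to H(\bar X,\bar Z)$, where $B$ and $H$ are finite sets of atoms. The shared variables $\bar X$ form the *frontier*, and $\bar Z$ are existentially quantified. Throughout, $\mathcal R$ is a finite set of such rules. Its bodies have at most $w\ge1$ variables and at most $\beta$ atoms.

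We fix a finite set of predicates, of arity at most $ar$. We also fix a non-empty finite set $\Gamma$ of constants that includes those of $\mathcal R$ and of the first-order query to be rewritten.

A *set of facts* $\mathcal D$ is a finite or countably infinite set of atoms whose terms are treated as constants. The *data terms* are the terms of $\mathcal D$ and the members of $\Gamma$. When a first-order formula, possibly with equality, is evaluated in $\mathcal D$, its quantifiers range over the data terms.

A CQ $q(\bar t)$ is a finite set of atoms with existentially quantified variables and *parameters* $\bar t$. Its *size* is its number of atoms. A *match* maps its variables to terms so that all its atoms hold. We write $I\vdash q(\bar t)$ if $\mathcal R$ and the set of atoms $I$ entail $q(\bar t)$, where the terms of $I$ and $\bar t$ are read as constants. The following is immediate.

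**(H)** If $I\vdash q(\bar t)$, and $h$ fixes $\Gamma$ and maps $I$ into a model $M$ of $\mathcal R$, then $M\models q(h(\bar t))$.

The set $\mathcal R$ is a *fus* if, for every CQ $q$ with arbitrary constants, some finite UCQ holds in exactly those finite $I$ with $I\vdash q$. Such a UCQ can then be computed [4].

**Lemma 1.** *Let $\mathcal R$ be a fus.*

*(a) For every CQ $q(\bar X)$ one can compute a positive existential formula $q^*(\bar X)$ such that $I\vdash q(\bar t)$ iff $I\models q^*(\bar t)$.*

*(b) There is a computable non-decreasing function $s$, with $s(n)\ge n$, such that the following holds. If $q$ has size at most $n$ and $I\vdash q(\bar t)$, then a match of $q(\bar t)$ can be derived from at most $s(n)$ atoms of $I$ by at most $s(n)$ rule applications.*

*Proof.* By compactness, rewritings are also correct for infinite $I$.

For (a), consider each pattern of equalities among $\bar X$ and $\Gamma$. Instantiate $\bar X$ accordingly, using fresh constants outside $\Gamma$, and rewrite. Turn the fresh constants back into variables and add the equalities. The formula $q^*$ is the disjunction of the results.

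For (b), there are finitely many $q(\bar t)$ of size at most $n$ up to renaming. For each CQ in each of their rewritings, search for a derivation of the query from that CQ. Take the largest size or length found. ∎

### 2.2 Two Forms of Forward Chaining

**Definition 1 (Saturation and Skolem chase).** Let $\Lambda$ be a set of indices. An *application* is a triple $e=(r,\bar a,i)$, where $r$ is a rule, $\bar a$ instantiates its frontier, and $i\in\Lambda$. It *creates* a formal term $Z_e$, called a *null*, for each existential variable $Z$ of $r$. We put $head(e)=H(\bar a,\bar Z_e)$.

Start with $\mathcal D$. At each stage, add $head(e)$ for every application $e$ such that $B(\bar a,\bar Y)$ has a match. The union of the stages is the *saturation* $Sat(\mathcal D)$ if $\Lambda=\mathbb N$, and the *Skolem chase* $Sk(\mathcal D)$ if $\Lambda=\{0\}$. Its domain consists of the data terms and the nulls created.

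Both are models of $\mathcal R$. Up to isomorphism, the saturation is the result of breadth-first forward chaining that applies every rule to every match again in each round. We write $M$ for either chase.

An *event* is an application that is performed in $M$ and creates at least one null. Its *parents* are the terms in $\bar a$. Data terms have *height* 0. An event and its nulls have height one more than the largest height of a parent, or height 1 if there are no parents. The height $ht(\bar t)$ of a tuple or match is the largest height in it, or 0 if it is empty.

For a set or tuple $S$ of terms, let $A_0(S)=\emptyset$ and $T_0(S)=S$. Further:

- $A_{k+1}(S)$ is the set of events that create a null in $T_k(S)$;
- $T_{k+1}(S)$ consists of $S$ and all nulls and parents of the events in $A_{k+1}(S)$.

Thus $A_k(S)$ contains $k$ generations of ancestors. We write $A_\infty(S)$ for the union of these sets, which is finite for finite $S$. For a single term $u$ we have $|A_{k+1}(u)|\le(w+1)^k$. For a set $F$ of events, $head(F)$ is the union of their heads.

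**Lemma 2.** *For terms $\bar t$ of $M$, we have $M\models q(\bar t)$ iff $\mathcal D\cup head(A_\infty(\bar t))\vdash q(\bar t)$. If this holds, $\mathcal R$ is a fus, and $q$ has size at most $n$, then $q(\bar t)$ has a match in $M$ of height at most $ht(\bar t)+s(n)$.*

*Proof.* The direction from right to left is (H).

Conversely, let $N$ be a model of $\mathcal R$ and $\mathcal D\cup head(A_\infty(\bar t))$. Map the data terms and the nulls of $A_\infty(\bar t)$ to their interpretations in $N$. We extend this to a homomorphism from $M$, stage by stage. The heads of events in $A_\infty(\bar t)$ are already mapped correctly. For any other application, the image of its body holds in $N$, so $N$ supplies witnesses for its nulls. Hence $N\models q(\bar t)$.

For the last claim, carry out in $M$ the derivation given by Lemma 1(b). It starts from terms of height at most $ht(\bar t)$, and each application raises the largest height by at most one. ∎

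## 3 Rewritability

In this section $\mathcal R$ is a *fus*. All bounds are computable from $\mathcal R$ and the signature, and are independent of $\mathcal D$.

### 3.1 Bounded Ancestry

By Lemmas 1 and 2, boundedly many ancestors suffice to entail a CQ. These ancestors might still be arbitrarily remote. Indeed, a null may be a parent of both a recent and a remote ancestor, so a small connected query can reach both. We now show that remote ancestors can be avoided.

**Lemma 3.** *There is a computable non-decreasing function $b$ such that, in either chase, if $q$ has size at most $n$ and $M\models q(\bar t)$, then*

$$\mathcal D\cup head(A_{b(n)}(\bar t))\vdash q(\bar t).$$

*Proof.* We may assume that every term of $\bar t$ occurs in $q$. Let $m=s(n)$. List $A_\infty(\bar t)$ as $e_1,\dots,e_N$ in order of non-increasing height. We go through this list and keep or discard each event.

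After $i$ steps, let $F_i\subseteq\{e_1,\dots,e_i\}$ be the set of kept events. Call the nulls of $e_1,\dots,e_i$ *upper* and those of $e_{i+1},\dots,e_N$ *lower*. No upper null occurs in the heads of $e_{i+1},\dots,e_N$.

An *$i$-path* of length $\ell$ is a sequence of nulls $v_0,\dots,v_\ell$ such that:

- $v_0$ is in $\bar t$;
- $v_0,\dots,v_{\ell-1}$ are upper;
- consecutive nulls occur together in an atom of $head(F_i)$.

Let $d_i(v)$ be the least length of an $i$-path to $v$, or $\infty$ if there is none. Let $P_i$ be the set of lower nulls $v$ with $d_i(v)\le m$. We keep $e_{i+1}$ iff it creates a null in $P_i$.

*Entailment is preserved.* We show by induction that

$$I_i:=\mathcal D\cup head(F_i\cup\{e_{i+1},\dots,e_N\})\vdash q(\bar t).$$

For $i=0$ this is Lemma 2. Keeping an event does not change the set, so suppose that $e_{i+1}$ is discarded.

Choose $J\subseteq I_i$ with $|J|\le m$ and $J\vdash q(\bar t)$. Let $J_1$ be the least subset of $J$ containing every atom of $J$ that shares an upper null with $\bar t$ or with an atom of $J_1$. Then $J_1\subseteq head(F_i)$, and every null $v$ in $J_1$ has $d_i(v)\le m$. Any null that $J\setminus J_1$ shares with $J_1$ or $\bar t$ is lower, and therefore belongs to $P_i$.

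Turn the nulls of $J\setminus J_1$ outside $P_i$ into variables. The resulting CQ holds in $M$. By Lemma 2, it is entailed by $\mathcal D\cup head(A_\infty(P_i))$. The nulls turned into variables occur in neither $J_1$ nor $\bar t$, so

$$J_1\cup\mathcal D\cup head(A_\infty(P_i))\vdash q(\bar t).$$

Since $e_{i+1}$ is discarded, $A_\infty(P_i)\subseteq\{e_{i+2},\dots,e_N\}$. Thus $I_{i+1}\vdash q(\bar t)$.

*Few events are kept.* Define $\nu_i\in\mathbb N^{m+1}$ by letting coordinate $\ell$, for $0\le\ell\le m$, count the lower nulls with $d_i=\ell$. Let $\delta$ be the least value of $d_i$ on the nulls of $e_{i+1}$.

Every $i$-path is an $(i+1)$-path. Conversely, an $(i+1)$-path is an $i$-path up to and including its first null of $e_{i+1}$, or entirely if it has none. Hence an $(i+1)$-path of length at most $\delta$ that ends in a null of $e_{i+2},\dots,e_N$ is an $i$-path.

If $e_{i+1}$ is discarded, then $\delta>m$, and so $\nu_{i+1}=\nu_i$. If it is kept, the coordinates before $\delta$ are unchanged and coordinate $\delta$ decreases. Thus every kept event decreases the vector lexicographically.

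Each counted null is in $\bar t$ or is a parent of a kept event. After $c$ events have been kept, the coordinates therefore sum to at most $n\cdot ar+cw$. The lexicographically decreasing sequences that obey these bounds form a computable, finitely branching tree with no infinite branch. By König's lemma the tree is finite, and exhaustive search finds its depth. Let $b(n)$ be the largest such depth for sizes up to $n$.

Finally, each kept event creates a term of $\bar t$ or a parent of an event kept earlier. So $F_N\subseteq A_{b(n)}(\bar t)$, and $I_N\vdash q(\bar t)$ proves the lemma. ∎

### 3.2 Extending Isomorphisms

A map $g$ *copies* an event $e$ if it sends the parent tuple and the null tuple of $e$ to those of an event of the same rule.

**Definition 2 ($k$-isomorphism).** A *$k$-isomorphism* from $\bar t$ to $\bar t'$ is an injective map $g$ from $T_k(\bar t)$ to the terms of $M$ that sends $\bar t$ to $\bar t'$, fixes data terms, sends nulls to nulls, and copies every event in $A_k(\bar t)$. If one exists, we write $\bar t\sim_k\bar t'$.

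We extend $g$ by the identity to all data terms. By induction on $j\le k$, it maps $T_j(\bar t)$ onto $T_j(\bar t')$ and $A_j(\bar t)$ onto $A_j(\bar t')$. So its inverse is also a $k$-isomorphism. Since $g$ maps $\mathcal D\cup head(A_k(\bar t))$ into $M$, Lemma 3 and (H) give the following.

**(T)** Let $q(\bar a)$ have size at most $n$, let its parameters be data terms or members of $T_j(\bar t)$, and let $j+b(n)\le k$. If $M\models q(\bar a)$, then $M\models q(g(\bar a))$.

**Definition 3 (Extension property).** A form of the chase has the *extension property* for $\mathcal R$ if there are computable functions $K(k)$ and $\lambda(k,h)\ge h$ such that the following holds for every $\mathcal D$. Whenever $\bar t\sim_{K(k)}\bar t'$ and $ht(\bar t')\le h$, for every term $u$ there is a term $u'$ with $\bar tu\sim_k\bar t'u'$ and $ht(u')\le\lambda(k,h)$.

**Lemma 4.** *The saturation has the extension property for every fus.*

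*Proof.* Let $n=(w+1)^k$. Let $m$ be the result of applying $x\mapsto s(x)+\beta$ to 0, $n$ times. Put $\gamma=b(m)+1$ and $K=k+(n+1)\gamma$. Let $g$ be a $K$-isomorphism from $\bar t$ to $\bar t'$.

*Separating the new events.* The set $E=A_{k+1}(u)$ has at most $n$ members. So for some $j\in\{k,k+\gamma,\dots,k+n\gamma\}$, no member of $E$ lies in $A_{j+\gamma}(\bar t)\setminus A_j(\bar t)$. List $E\setminus A_j(\bar t)$ as $e_1,\dots,e_p$ in order of non-decreasing height. None of these events is in $A_{j+\gamma}(\bar t)$.

Let $S_0$ consist of $T_j(\bar t)$ and the data terms. Obtain $S_i$ by adding the nulls of $e_i$ to $S_{i-1}$, which does not contain them. Then $T_k(\bar tu)\subseteq S_p$.

*Backward pass.* We construct CQs $q_p,\dots,q_0$ of size at most $m$ such that $q_i$ holds in $M$ and has its parameters in $S_i$. Let $q_p$ be empty. Given $q_i$, Lemmas 3 and 1 provide

$$J_i\subseteq\mathcal D\cup head(A_{b(m)}(S_i)),\qquad |J_i|\le s(|q_i|),\qquad J_i\vdash q_i.$$

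No event of $A_{b(m)}(S_i)$ has a null of $e_i$ as a parent. For an event in $A_{j+b(m)}(\bar t)$, this would put $e_i$ in $A_{j+\gamma}(\bar t)$. Every other event in this set is one of $e_1,\dots,e_i$ or an ancestor of one, so its height is at most that of $e_i$. Consequently $J_i\setminus head(e_i)$ contains no null of $e_i$.

Let $e_i$ apply a rule $r$ with body $B$ to the parent tuple $\bar a$. Define $q_{i-1}$ as

$$(J_i\setminus head(e_i))\cup B(\bar a,\bar Y),$$

with all nulls outside $S_{i-1}$ turned into variables. It holds in $M$ and has size at most $s(|q_i|)+\beta$, as required.

*Forward pass.* We construct injective maps $g_i$ on $S_i$ such that $q_i$ still holds when $g_i$ is applied to its parameters. Let $g_0$ be the restriction of $g$. It has this property by (T).

Given $g_{i-1}$, extend it to a match $\mu$ of $q_{i-1}$, chosen with the height bound of Lemma 2. Since $B(\mu(\bar a),\bar Y)$ has a match, $(r,\mu(\bar a),\iota)$ is an event for every $\iota\in\mathbb N$. The range of $g_{i-1}$ contains finitely many nulls, so we can choose such an event whose nulls avoid this range.

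Extend both $g_{i-1}$ and $\mu$ by sending the nulls of $e_i$ to the corresponding nulls of the chosen event. This defines $g_i$. Now $\mu$ maps $J_i$ into $M$ and agrees with $g_i$ on $S_i$, so (H) gives the required property.

*Conclusion.* The events of $A_j(\bar t)$ are copied by $g_0$. Any other event of $A_k(\bar tu)$ is some $e_i$. Its parents lie in $S_p$, hence in $S_{i-1}$ by the ordering, so it is copied too. Therefore $g_p$ restricts to a $k$-isomorphism from $\bar tu$ to $\bar t'u'$, where $u'=g_p(u)$.

Each forward step raises the largest height in the range by at most $s(m)+1$. We can thus take $\lambda(k,h)=h+n(s(m)+1)$. ∎

### 3.3 Rewriting First-Order Queries

A first-order formula $\varphi'(\bar X)$ is a *rewriting* of $\varphi(\bar X)$ on a form of the chase if, for every $\mathcal D$ with chase $M$ and every tuple $\bar a$ of data terms,

$$M\models\varphi(\bar a)\quad\text{iff}\quad\mathcal D\models\varphi'(\bar a).$$

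**Lemma 5.** *If a form of the chase has the extension property for a fus $\mathcal R$, then every first-order formula has a computable rewriting on it.*

*Proof.* Write $\varphi$ as $Q_1Y_1\cdots Q_dY_d\,\varphi_d$ with $\varphi_d$ quantifier-free, and let $\varphi_{i-1}=Q_iY_i\,\varphi_i$. Put $k_d=b(1)$ and $k_{i-1}=K(k_i)$.

*Invariance.* Tuples related by $\sim_{k_i}$ agree on $\varphi_i$. For $i=d$ this follows from injectivity and (T). The step from $i$ to $i-1$ follows from the extension property and the symmetry of $\sim$.

*Bounding the quantifiers.* Apply the extension property with $\bar t'=\bar t$. If $ht(\bar t)\le h$, then any $u$ can be replaced by a term of height at most $\lambda(k_i,h)$ without changing the truth of $\varphi_i(\bar t,u)$. For a tuple of data terms, we may therefore restrict $Y_i$ to height at most $h_i$, where $h_0=0$ and $h_i=\lambda(k_i,h_{i-1})$.

In the saturation we also bound the indices. Any permutation of $\mathbb N$, applied to all indices, gives an automorphism that preserves heights and fixes data terms. A term of height at most $h_i$ involves at most $(w+1)^{h_i}$ indices. Put $c_0=0$ and $c_i=c_{i-1}+(w+1)^{h_i}$. Using permutations that fix the indices below $c_{i-1}$, we may restrict $Y_i$ to terms with indices below $c_i$.

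A *template* is built like a term, but with variables in place of data terms. Each $Y_i$ now ranges over the terms of $M$ that instantiate a computable finite set of templates.

*Translation.* We express three conditions on instances of templates by first-order formulas over $\mathcal D$.

First, equality of two instances is either false or a conjunction of equalities between data terms.

Second, let $q$ be a CQ and suppose that the instances $\bar\tau$ are terms of $M$. By Lemmas 1 and 2, $M\models q(\bar\tau)$ iff $q^*(\bar\tau)$ holds in $\mathcal D\cup head(A_\infty(\bar\tau))$. The second part of this union is described by a fixed finite list of atoms over templates. Split each quantifier of $q^*$ into a quantifier over data terms and one case for each null template in the list. Replace each atom by the statement that it is in $\mathcal D$ or equals an atom of the list. The result is a first-order formula over $\mathcal D$.

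Third, a formal null $Z_{(r,\bar a,\iota)}$ is a term of $M$ iff the members of $\bar a$ are terms of $M$ and the body $B(\bar a,\bar Y)$ of $r$ has a match in $M$. By the second point and induction on the template, this is expressible too.

Replace each $\exists Y_i$ by a disjunction over its templates, quantifying their variables and requiring the third condition. Treat $\forall Y_i$ dually. Translate $\varphi_d$ using the first two conditions. ∎

Lemmas 4 and 5 give our main result.

**Theorem 6.** *Given a fus $\mathcal R$ of existential rules and a first-order formula $\varphi$, one can compute a first-order rewriting of $\varphi$ on the saturation. In particular, $Sat(\mathcal D)$ has a decidable first-order theory for every finite $\mathcal D$.*

Since the rewriting is correct for infinite sets of facts, it can be iterated. A *stratified program* is a sequence $\mathcal P_1,\dots,\mathcal P_n$ of finite sets of rules $B,\psi\to H$. In a rule of $\mathcal P_i$, the optional condition $\psi$ is a first-order formula whose free variables occur in $B$ and which uses no head predicate of $\mathcal P_i,\dots,\mathcal P_n$.

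The *positive version* $\mathcal P_i^+$ replaces each $\psi$ by an atom with a fresh predicate $p_\psi$. Let $M_0=\mathcal D$, and let $M_i$ be the saturation under $\mathcal P_i^+$ of the set of facts $M_{i-1}\cup\{p_\psi(\bar t):M_{i-1}\models\psi(\bar t)\}$.

**Corollary 7.** *If every $\mathcal P_i^+$ is a fus, then every first-order query on $M_n$ has a computable first-order rewriting over $\mathcal D$.*

*Proof.* For $i=n,\dots,1$, apply Theorem 6 to $\mathcal P_i^+$ and substitute $\psi$ for each $p_\psi$. ∎

## 4 The Skolem Chase

Lemma 4 used repeated applications only to find a fresh event. In the Skolem chase, two events of the same rule differ only if their parents differ. Inequality can therefore carry information through arbitrarily many generations, although by Lemma 3 CQs cannot.

### 4.1 Undecidability for a Fixed Finite Unification Set

Let $\bar U$ and $\bar V$ be triples of variables, and consider the rules

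$$\begin{aligned}
r_1&:\ step(\bar U,\bar V)\to p(Z,W,\bar V),\ l(Z,W),\\
r_2&:\ p(X,W,\bar U),\ p(Y,W,\bar U),\ step(\bar U,\bar V)\to p(Z,Y,\bar V),\ l(Z,X).
\end{aligned}$$

In the Skolem chase, write $[\bar v]$ and $[\bar v]^\circ$ for the nulls that $r_1$ creates for $Z$ and $W$. Write $[x,y,\bar v]$ for the null that $r_2$ creates.

**Lemma 8.** *The set $\{r_1,r_2\}$ is a fus.*

*Proof.* Take a match of a CQ $q$ in $Sk(\mathcal D)$, for an arbitrary $\mathcal D$. Let $S$ be the set of nulls in the match. Let $S^+$ consist of $S$, the parents of the events that create members of $S$, and all data terms. All $step$ atoms are in $\mathcal D$, so $S^+$ contains at most $3|S|$ nulls.

Let $g$ fix the data terms and the nulls of $r_1$. For $z=[x,y,\bar v]$, put

$$g(z)=\begin{cases}
[g(x),g(y),\bar v]&\text{if }z\in S,\\
[g(y),g(y),\bar v]&\text{if }z\notin S\text{ and }y\in S^+,\\
[\bar v]&\text{if }y\notin S^+.
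\end{cases}$$

We claim that if $p(z,y,\bar v)$ is in the chase, then so is $p(g(z),y',\bar v)$, where $y'=g(y)$ if $y\in S^+$ and $y'=[\bar v]^\circ$ otherwise.

This is clear for atoms of $\mathcal D$ and atoms produced by $r_1$. Suppose that $r_2$ derives the atom from $p(x,o,\bar u)$, $p(y,o,\bar u)$ and $step(\bar u,\bar v)$. By induction on the stage, $p(g(x),o',\bar u)$ and $p(g(y),o',\bar u)$ hold with the same $o'$. So all three candidates for $g(z)$ are terms of the chase, and the claim follows.

The map $g$ preserves the atoms of the match, since any such atom produced by $r_2$ has its first argument in $S$. The recursion that defines $g$ on $S$ stays within $S^+$ and strictly decreases height. So the new match has height at most $3|S|$.

Every body atom of an event is in $\mathcal D$ or in the head of an event that creates one of its parents. The new match is thus derived from a number of facts bounded in terms of $q$. Up to renaming, there are finitely many sets of that size that entail $q$, and they form a complete UCQ-rewriting. ∎

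**Theorem 9.** *There are a fixed fus $\mathcal R$ and a fixed query*

$$Q=\exists Z,Y,U,V\ \big(p(Z,Y,halt,U,V)\wedge\neg l(Z,Y)\big)$$

*such that it is undecidable, given a finite $\mathcal D$, whether $Sk(\mathcal D)\models Q$. In particular, $Q$ has no first-order rewriting on the Skolem chase.*

*Proof.* Fix a two-counter machine for which halting from counter values $(n,0)$ is undecidable [15]. We use its states as constants and assume that the initial state $\sigma_0$ differs from $halt$. The set $\mathcal R$ has three layers.

The first layer is the linear rule $succ(X,Y)\to succ(Y,Z),num(X)$.

The second layer describes the transitions from a state $\sigma$ to a state $\sigma'$. An increment, a decrement and a successful zero test of the first counter give, respectively,

$$\begin{aligned}
succ(X,X'),num(Y)&\to step(\sigma,X,Y,\sigma',X',Y),\\
succ(X',X),num(Y)&\to step(\sigma,X,Y,\sigma',X',Y),\\
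num(Y)&\to step(\sigma,0,Y,\sigma',0,Y).
\end{aligned}$$

The second counter is treated symmetrically. These rules are domain restricted.

The third layer is $\{r_1,r_2\}$.

Each layer is a *fus*, by [3] and Lemma 8. No head predicate of a layer occurs in a body of an earlier layer. Rewriting with the layers in reverse order therefore shows that $\mathcal R$ is a *fus*.

Let $\mathcal D_n$ consist of $succ(0,1),\dots,succ(n,n+1)$ and the two atoms $p(c_1,c_0,\sigma_0,n,0)$ and $p(c_2,c_0,\sigma_0,n,0)$. In the chase, $succ$ forms a leafless tree rooted at 0, and a node represents its depth. The machine halts iff a triple with state $halt$ is reachable from $(\sigma_0,n,0)$ along $step$.

Say that $\bar v$ *has twins* if $p(z,y,\bar v)$ and $p(z',y,\bar v)$ hold for some $y$ and some $z\ne z'$. We show that exactly the reachable triples have twins.

The initial triple has twins. If $x\ne y$ are twins at $\bar u$ and $step(\bar u,\bar v)$ holds, then $[x,y,\bar v]$ and $[y,y,\bar v]$ are twins at $\bar v$.

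Conversely, the second argument of a $p$ atom determines whether it comes from $\mathcal D_n$, $r_1$ or $r_2$. The rule $r_1$ produces only one $p$ atom for each $\bar v$. So twins other than the initial ones have the form $[x,y,\bar v]$ and $[x',y,\bar v]$ with $x\ne x'$. One of $x,x'$ differs from $y$. The body of the corresponding event gives twins at a $step$-predecessor of $\bar v$, at an earlier stage. By induction, $\bar v$ is reachable.

A witness for $Q$ cannot come from $\mathcal D_n$ or $r_1$. For $z=[x,y,\bar v]$, the atom $l(z,y)$ fails iff $x\ne y$. Hence $Q$ holds iff a triple with twins has a step to a halting triple, that is, iff the machine halts. ∎

### 4.2 Connected Domain Restricted Rules

A rule is *cdr* if each head atom contains either all or none of the variables of each connected component of the body. Every finite set of *cdr* existential rules is a *fus* [1]. In this subsection $\mathcal R$ is such a set and $M=Sk(\mathcal D)$.

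If a body component contains a frontier variable, then all its variables are in the frontier. The parent tuple of an event thus splits into matches of such components, which we call its *blocks*. Replacing a block by any other match of the same component gives an event again.

**Definition 4 (Faithful map).** Let $S$ consist of the data terms and all nulls of certain events, called the *events of $S$*. A map $g$ from $S$ to the terms of $M$ is *faithful* if it fixes data terms and, for every event $e$ of $S$, there is an event $e'$ of the same rule such that:

- $g$ sends the null tuple of $e$ to that of $e'$;
- $g$ sends each block of $e$ that is contained in $S$ to the corresponding block of $e'$.

**Lemma 10.** *A faithful map on $S$ sends every atom of $M$ whose terms are in $S$ to an atom of $M$.*

*Proof.* We use induction on the stage. Atoms of $\mathcal D$ are fixed, so let $\alpha$ instantiate a head atom $h$.

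If $h$ has an existential variable, then $\alpha$ is produced by an event $e$ of $S$. Every block whose component meets $h$ lies within $\alpha$, and hence within $S$. So $g(\alpha)\in head(e')$.

Otherwise, consider the body match that produces $\alpha$. The components that meet $h$ are matched within $S$, so by induction $g$ sends these matches to matches. Use their images and leave the other components unchanged. The rule then produces $g(\alpha)$. ∎

Faithful maps can be built one event at a time. Let $g$ be faithful on $S$. Let $e$ be a further event, none of whose nulls is a parent of an event of $S$. Call a block of $e$ *hidden* if it is not contained in $S$. Replace the hidden blocks by arbitrary matches of their components, and the other blocks by their images under $g$. By Lemma 10, this defines an event $e'$. Sending the nulls of $e$ to those of $e'$ extends $g$ faithfully. We call this *adding* $e$.

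Let $c\ge1$ bound the total number of body components in $\mathcal R$. A term or event is *shallow* if its height is at most $cw$.

**Lemma 11.** *If a body component $C$ has a match of height greater than $cw$, then for every $m$ it has a match of height between $m$ and $s(\beta)+mw$.*

*Proof.* Let $\bar a$ be a match of a body component. Start from the identity on data terms. Add the at most $w$ events that create nulls of $\bar a$, in order of non-decreasing height. Call the hidden blocks encountered the *outer blocks* of $\bar a$.

If there are none, then $ht(\bar a)\le w$. Otherwise, replace them by matches whose largest height is $\eta$. By Lemma 10, the image $\bar a'$ of $\bar a$ is a match, and

$$\eta<ht(\bar a')\le\eta+w.$$

Leaving the outer blocks unchanged gives $\bar a$ itself. Thus, for $i\ge1$, a match of height greater than $iw$ has an outer block of height greater than $(i-1)w$.

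Draw an edge $C_1\to C_2$ if some match of $C_1$ has an outer block for $C_2$. By the assumption, a walk with $c$ edges starts at $C$. It repeats a component, so a walk with $m$ edges also starts at $C$.

By Lemma 2, every component that has a match has one of height at most $s(\beta)$. Take such a match for the last component of the walk, and follow the walk backwards. At each edge, put the current match into the designated outer block, and put matches of height at most $s(\beta)$ into the others. The displayed inequality gives both bounds. ∎

**Theorem 12.** *Given a finite set of cdr existential rules and a first-order formula, one can compute a first-order rewriting of the formula on the Skolem chase.*

*Proof.* By Lemma 5, it suffices to prove the extension property. Put $n=(w+1)^k$ and $K=k+1+n(n+1)+cw$. Let $g$ be a $K$-isomorphism from $\bar t$ to $\bar t'$, and let $E=A_{k+1}(u)$. Choose $j\in\{k+1+in:0\le i\le n\}$ such that no member of $E$ lies in $A_{j+n}(\bar t)\setminus A_j(\bar t)$.

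In the Skolem chase, an event is determined by its rule and parents. Since $j+n+cw\le K$, the map $g$ fixes the shallow terms of $T_{j+n}(\bar t)$. Likewise, $g^{-1}$ fixes those of $T_{j+n}(\bar t')$. So $g$ on $T_{j+n}(\bar t)$ and the identity on shallow terms combine into an injective map $G$.

Let $S_0$ consist of the shallow terms and the nulls of $A_j(\bar t)$. The restriction $g_0$ of $G$ to $S_0$ is faithful. List the members of $E$ that are not events of $S_0$ as $e_1,\dots,e_p$, in order of non-decreasing height. They are neither shallow nor in $A_{j+n}(\bar t)$, so they can be added in this order. Let $g_i$ be the resulting maps and $e_i'$ the image events.

The hidden blocks are chosen as follows. Let $\eta_i$ be the maximum of $cw$ and the heights in the range of $g_{i-1}$. Every hidden block of $e_i$ contains a term that is not shallow. Replace it using Lemma 11 with $m=\eta_i+n+1$.

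We prove by induction that:

1. $e_i'$ is not shallow;
2. $e_i'\notin A_{j+n+1-i}(\bar t')$;
3. $e_i'\ne e_\ell'$ for all $\ell<i$.

Together these imply that $g_i$ is injective.

If $e_i$ has a hidden block, then $ht(e_i')>\eta_i\ge ht(\bar t')$, and all three statements hold. Suppose it has none. Then the parents of $e_i'$ are the images of those of $e_i$.

For (1), $e_i$ has a parent of height at least $cw$. This parent is either fixed or sent to a term that is not shallow.

For (2), suppose that $e_i'$ is the copy under $g$ of some $e\in A_{j+n+1-i}(\bar t)$. Its parents are data terms or nulls of $A_{j+n+2-i}(\bar t')$. By the induction hypothesis, none of them is created by an $e_\ell'$ with $\ell<i$. So all parents of $e_i$ are in $S_0$. Injectivity of $G$ now gives $e_i=e$, contradicting $e_i\notin A_{j+n}(\bar t)$.

For (3), if $e_\ell$ has no hidden block, then $e_i'=e_\ell'$ would imply $e_i=e_\ell$ by injectivity of $g_{i-1}$. Otherwise, let $y$ be a highest parent of $e_\ell'$. Then

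$$\eta_\ell+n<ht(y)<ht(e_\ell').$$

Every event added after $e_\ell$ has an image that is either higher than $e_\ell'$ or exactly one higher than a term already in the range. At most $n$ events are added. So every term in the range of $g_{i-1}$ has height at most $\eta_\ell+n$ or at least $ht(e_\ell')$. Thus $y$ is outside this range and is not a parent of $e_i'$.

The injective faithful map $g_p$ is defined on all of $T_k(\bar tu)$, so it copies every event in $A_k(\bar tu)$. Hence $\bar tu\sim_k\bar t'u'$ for $u'=g_p(u)$. Finally, $\eta_1\le\max(cw,ht(\bar t'))$, and step $i$ produces heights at most $s(\beta)+(\eta_i+n+1)w+1$. This gives a computable bound on $ht(u')$. ∎

## 5 Discussion

The *fus* assumption in Theorem 6 is necessary. On CQs, truth in the saturation is entailment, and a CQ with a first-order rewriting has a UCQ-rewriting by the finite homomorphism preservation theorem [16]. The query language cannot be extended with reachability either, as the first two layers in Theorem 9 show; compare [12].

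The bounds in our proofs are computable but very large, and we make no claim about practical running time or combined complexity. Both semantics depend on how the rules are written, since equivalent rule sets may create different nulls. We have not treated disjunctive rules. Connected linear rules are covered by Theorem 6, but we leave their Skolem chase open.

## 6 Conclusion

The *fus* property is defined by conjunctive queries alone, yet it makes every first-order query rewritable on the saturation. This includes all queries with universally quantified negation. On the Skolem chase the same property does not even ensure decidability with one negated atom. Connected domain restricted rules admit first-order rewritings under both forms of forward chaining.
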